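# Uniform last-iterate rates of the linearized split Bregman iteration for isotropic total variation reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized split Bregman iteration of Chen and Xu minimizes a total variation (TV) regularized least-squares functional without solving linear systems. Their convergence theorem gives no rate, and general theory gives only the order $k^{-1/2}$ for the last iterate. We study the iteration with two multiplier terms restored, since without them it can converge to a wrong image. Fix the algorithmic parameters and a margin in the known optimal step-size condition. For isotropic TV on $N$ pixels with regularization parameter $\lambda$, we prove that the last iterate has optimality residual $O(N\sqrt{1+\lambda}\,R/k)$, uniformly in the projection matrix and the data. Here $R$ is the initial primal-dual distance plus a multiple of $\sqrt N$. The objective error is also $O(1/k)$, with an explicit constant. For $\lambda\ge1$, the factor $N\sqrt\lambda$ is attained on large square images. For a fixed square grid of side at least 3 and fixed $\lambda$, the worst residual from initial distance $r$ is asymptotic to $r/k$. Finally, for a fixed projection matrix we obtain a residual bound of order $1/k$ whose constant is independent of $\lambda$ and of the data. This bound also covers the TV-$\ell_1$ model.

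**Key words.** Linearized split Bregman iteration, primal-dual algorithm, isotropic total variation, last-iterate convergence rate, sparse-view computed tomography.

**AMS subject classifications.** 65K05, 65R32, 90C25

## 1. Introduction

When few X-ray views are available, an image $f\in\mathbb R^N$ is commonly recovered from data $g$ and a projection matrix $P$ by solving

$$\min_f\ \Phi(f)=\|\nabla f\|_1+\frac\lambda2\|Pf-g\|^2,\qquad \lambda>0. \tag{1.1}$$

The split Bregman method [12] requires a large linear solve in each iteration. Chen and Xu [5] split both terms, with penalties $\beta_1,\beta_2>0$, and replace the solve by one gradient step of length $\alpha>0$. Their main result [5, Theorem 4.1] asserts that this linearized split Bregman (LSB) iteration converges if the minimizer is unique and $\alpha\|\beta_1\nabla^T\nabla+\beta_2P^TP\|\le1$. This condition does not involve $\lambda$.

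One simplification made in [5] has to be undone (Remark 2.2). The method is then a linearized alternating direction method [24]. It is equivalent to the Chambolle–Pock algorithm [3], which was applied to tomography in [20]. It is known to converge, without uniqueness, whenever

$$\delta:=1-\tfrac34\,\alpha\,\|\beta_1\nabla^T\nabla+\beta_2P^TP\|>0, \tag{1.2}$$

and the constant $3/4$ is optimal [2, 14, 17]. We therefore study the speed of convergence.

Averages of the iterates have gap $O(1/k)$ [3, 7]. For the last iterate, the general residual bound is $O(k^{-1/2})$, or $o(k^{-1/2})$ on each instance [8, 9, 15]. Over general convex problems this order cannot be improved, even in fixed dimension [6]. A last-iterate rate $O(1/k)$ is available if the algorithm is changed by acceleration or anchoring [6, 16]. It also holds for the objective in Douglas–Rachford splitting with one smooth function and a small step [10, 19], but for (1.1) that method needs an exact TV denoising in every iteration. Local linear rates [11, 18] require regularity at the solution, and their constants depend on the data.

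In this work we show that the constant-step iteration has a uniform last-iterate rate $1/k$ on (1.1), although isotropic TV is neither polyhedral nor a sum of functions of single differences. Let $a_k$ be the residual and $r_0$ the initial distance defined in (2.4). Let $n$ be the number of terms in the TV sum and $R=r_0+\sqrt{n/\beta_1}$. Under (1.2) we prove the following.

1. For all $P$, $g$ and $\lambda$,
$$a_k\le \frac{CN\sqrt{1+\lambda}\,R}{k},\qquad \Phi(f^k)-\min\Phi\le \frac{C(N\sqrt{1+\lambda}+\lambda)R^2}{k},$$
where $C$ is explicit and depends only on $\alpha,\beta_1,\beta_2,\delta$ (Theorem 4.1). The conditioning of $P$ does not enter $C$. For $\lambda\ge1$ and large square images, the factor $N\sqrt\lambda$ is necessary in both bounds (Theorem 5.1).
2. Fix the grid, the parameters, $\lambda$ and a lower bound for $\delta$. Then $a_k\le(r+o(1))/k$ uniformly over all instances with $r_0\le r$. On square grids of side at least 3 the constant is exact (Theorems 4.2 and 5.2).
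3. If the multipliers start at zero, then $a_k\le C'r_0/k$, where $C'$ depends on $\nabla,P,\alpha,\beta_1,\beta_2$ but not on $\lambda$ or $g$. The same constant serves for the TV-$\ell_1$ model (Theorem 4.3).

No uniqueness or nondegeneracy is assumed. The proofs first bound the movement of the image by that of the multipliers. They then use the radial form of the shrinkage to show that the multipliers cannot move without reducing the residual.

Section 2 presents the algorithm and Section 3 the basic estimates. The rates are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2. Linearized split Bregman iteration algorithm

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and (1.2) is assumed. The matrix $\nabla\ne0$ is the incidence matrix of a graph on the pixels: each nonzero row computes the difference of two pixel values. Its rows are divided into $n$ groups, and $\|d\|_1=\sum_{i=1}^n\|d_i\|$.

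For isotropic TV on a square image, a group consists of the two forward differences at a pixel, taken as zero across the boundary. In that case $n=N$ and $\|\nabla\|^2\le8$. Anisotropic and three-dimensional TV also fit the setting.

**Algorithm 2.1.** *LSB iteration*

Step 1. Choose $f^0,s^0,t^0$ and set $k=0$.

Step 2. Set $b^{k+1}=\beta_2(Pf^k-g-t^k)/(\lambda+\beta_2)$.

Step 3. Set $d^{k+1}=\arg\min_d\ \|d\|_1+\frac{\beta_1}2\|d-\nabla f^k+s^k\|^2$.

Step 4. Set
$$f^{k+1}=f^k-\alpha\big[\beta_1\nabla^T(\nabla f^k-d^{k+1}-s^k)+\beta_2P^T(Pf^k-g-b^{k+1}-t^k)\big].$$

Step 5. Set $s^{k+1}=s^k+d^{k+1}-\nabla f^{k+1}$ and $t^{k+1}=t^k+b^{k+1}-Pf^{k+1}+g$. Increase $k$ and go to Step 2.

**Remark 2.2.** Step 4 solves [5, (3.40)]. In [5], $s^k$ and $t^k$ are then deleted from this step by the identity $\beta_1\nabla^Ts^k+\beta_2P^Tt^k=0$. That identity is lost under linearization, and [5, Theorem 4.1] is false for the resulting scheme [5, (4.1)].

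To see this, take a square image, $P=I$, a constant $g\ne0$, $\lambda=\beta_2=1$, $\beta_1=1/8$, $\alpha=1/2$ and zero initial values. The hypotheses of that theorem hold, and the minimizer is $g$. By induction, the shortened scheme gives
$$d^k=s^k=0,\qquad b^{k+1}=-g/2,\qquad t^k=f^k=(1-2^{-k})g/2,$$
so $f^k\to g/2$. Remark 4.5 identifies its limit in general.

### 2.1. Equivalent form

Put $\mu=\beta_1^{-1/2}$, $\Lambda=\lambda/\beta_2$, and

$$D=\sqrt{\alpha\beta_1}\,\nabla,\qquad A=\sqrt{\alpha\beta_2}\,P,\qquad K=\begin{pmatrix}D\\A\end{pmatrix},\qquad G=KK^T,$$

$$x=f/\sqrt\alpha,\qquad z=(z_D,z_A)=\big(\sqrt{\beta_1}\,d,\sqrt{\beta_2}\,(b+g)\big),\qquad u=-\big(\sqrt{\beta_1}\,s,\sqrt{\beta_2}\,t\big).$$

Let $H(z)=\mu\|z_D\|_1+\frac\Lambda2\|z_A-\sqrt{\beta_2}\,g\|^2$. Then $\Phi(f)=H(Kx)$ and $\delta=1-\frac34\|K\|^2$. Algorithm 2.1 becomes

$$\begin{aligned}z^{k+1}&=\operatorname{prox}_H(Kx^k+u^k),& y^{k+1}&:=Kx^k+u^k-z^{k+1},\\ x^{k+1}&=x^k-K^Ty^{k+1},& u^{k+1}&=u^k+Kx^{k+1}-z^{k+1}.\end{aligned} \tag{2.1}$$

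Hence $u^k=(I-G)y^k$ for $k\ge1$. We assume that $u^0=(I-G)y^0$ for some $y^0$. The usual start $s^0=t^0=0$ corresponds to $y^0=0$, and any start has this form after one iteration.

With $\xi^k=x^k-x^{k-1}$ and $\eta^k=y^k-y^{k-1}$, (2.1) is equivalent to

$$\xi^k=-K^Ty^k,\qquad Kx^k-z^k=(I-G)\eta^k,\qquad y^k\in\partial H(z^k)\qquad(k\ge1). \tag{2.2}$$

Let $B=I-G/2$ and $\|v\|_B^2=\langle v,Bv\rangle$. By (1.2), $\frac13I\preceq B\preceq I$ and $-B\preceq I-G\preceq B$. Therefore

$$|\langle(I-G)v,w\rangle|\le\|v\|_B\|w\|_B,\qquad \|(I-G)v\|\le\|v\|_B. \tag{2.3}$$

A *solution pair* $(x^*,y^*)$ satisfies $y^*\in\partial H(Kx^*)$ and $K^Ty^*=0$. One exists because $H$ is finite, convex and coercive. Fix any such pair, write $\Phi^*=H(Kx^*)$, and define

$$r_k^2=\|x^k-x^*\|^2+\|y^k-y^*\|_B^2,\qquad a_k^2=\|\xi^k\|^2+\|\eta^k\|_B^2. \tag{2.4}$$

The residual $a_k$ bounds the violation of the optimality conditions, since $y^k\in\partial H(z^k)$ and

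$$\|K^Ty^k\|^2+\|Kx^k-z^k\|^2\le a_k^2. \tag{2.5}$$

### 2.2. Extensions

Call $H$ *admissible* if, for some division of $z$ into blocks and some vector $\bar g$,

$$H(z)=\sum_i\phi_i(\|z_i-\bar g_i\|). \tag{2.6}$$

Here each $\phi_i:[0,\infty)\to\mathbb R$ is required to be convex, strictly increasing and differentiable on $(0,\infty)$, with $t/\phi_i'(t)$ nondecreasing. The last condition comes from half-quadratic regularization [4]. Positive multiples of $t^p$, $1\le p\le2$, and Huber functions qualify. Thus both (1.1) and the TV-$\ell_1$ model are included. Formulas (2.1)–(2.5) apply to every admissible $H$.

For $y\in\partial H(z)$, let $\rho_i$ be the value of $t/\phi_i'(t)$ at $t=\|z_i-\bar g_i\|$, or its limit if $t=0$. Then $z_i-\bar g_i=\rho_iy_i$. This also holds at $t=0$, where $\rho_i>0$ forces $y_i=0$. For a second pair $y'\in\partial H(z')$, expansion gives

$$2\langle z_i-z_i',y_i-y_i'\rangle=(\rho_i+\rho_i')\|y_i-y_i'\|^2+(\rho_i-\rho_i')(\|y_i\|^2-\|y_i'\|^2).$$

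The last term is nonnegative, because $\rho_i$ and $\|y_i\|$ are both nondecreasing in $t$.

Let $S_k$ be the diagonal matrix equal to $\rho_i^k$ on block $i$. By (2.2), $\eta^k+z^k=K(x^k+K^T\eta^k)$. We obtain

$$z^k=\bar g+S_ky^k,\qquad \eta^k+z^k\in\operatorname{range}K\qquad(k\ge1), \tag{2.7}$$

$$2\langle z^k-z^{k-1},\eta^k\rangle\ge\langle\eta^k,S_k\eta^k\rangle\qquad(k\ge2). \tag{2.8}$$

For (1.1), $\bar g_D=0$ and $S_k=\Lambda^{-1}I$ on the data block.

## 3. Basic estimates

In this section $H$ is admissible. We write

$$\ell_k=a_{k-1}^2-a_k^2,\qquad \Sigma_m=\sum_{k\ge m}a_k^2,\qquad \Theta_m=\sum_{k\ge m}\|\eta^k\|^2.$$

The convergence and monotonicity statements of the first lemma are known; compare [14, 15, 17]. We include the proof because we need the precise form (3.2).

**Lemma 3.1.** *The sequences $r_k$ and $a_k$ are nonincreasing, and $(x^k,y^k)$ converges to a solution pair. Moreover,*

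$$\Sigma_1\le2r_0^2/\delta, \tag{3.1}$$

$$\ell_k\ge\langle\eta^k,S_k\eta^k\rangle+\delta\|K^T\eta^k\|^2\qquad(k\ge2). \tag{3.2}$$

*Proof.* Suppose that $x'=x-K^Ty'$ and $z'=Kx'-(I-G)(y'-y)$. Then
$$\|x\|^2-\|x'\|^2=2\langle z',y'\rangle+2\|y'\|_B^2-2\langle(I-G)y,y'\rangle,$$
and hence

$$\|x\|^2+\|y\|_B^2-\|x'\|^2-\|y'\|_B^2=2\langle z',y'\rangle+\mathcal Q, \tag{3.3}$$

where $\mathcal Q=\|y'-y\|^2_{I-3G/4}+\frac14\|K^T(y'+y)\|^2$. Clearly $\mathcal Q\ge\delta\|y'-y\|^2$. Writing $y'=\frac12(y'+y)+\frac12(y'-y)$ and using the Cauchy–Schwarz inequality, we also get
$$\|K^Ty'\|^2\le\Big(1+\frac{\|K\|^2}{4\delta}\Big)\mathcal Q\le\mathcal Q/\delta.$$

Apply (3.3) to the iterates minus $(x^*,y^*)$. Monotonicity of $\partial H$ gives $r_{k-1}^2-r_k^2\ge\frac\delta2a_k^2$, which proves (3.1). Next apply (3.3) to $(\xi^{k-1},\eta^{k-1})$ and $(\xi^k,\eta^k)$, with $z'=z^k-z^{k-1}$. Together with (2.8), this gives (3.2).

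The iterates are bounded, and by (2.5) every cluster point is a solution pair. Choosing such a point as $(x^*,y^*)$, we conclude from the monotonicity of $r_k$ that $r_k\to0$. □

We shall often use the elementary bound $\ell_k\le2a_{k-1}(a_{k-1}-a_k)$.

Along the saddle flow of [1], the derivative of the Lagrangian is the squared dual speed minus the squared primal speed. The next lemma rests on a discrete version of this fact.

**Lemma 3.2.** *For $1\le m\le k$,*

$$\Sigma_m\le r_0a_m+2a_m^2+2\Theta_{m+1}, \tag{3.4}$$

$$(k-m)^2a_k^2\le r_0^2+4k\,\Theta_m. \tag{3.5}$$

*Proof.* For $j\ge1$ let $L_j=H(z^j)+\langle y^j,Kx^j-z^j\rangle-\Phi^*$. The subgradient inequalities at $Kx^*$ and at $z^j$ give

$$\langle y^j-y^*,(I-G)\eta^j\rangle\le L_j\le\langle K^Ty^j,x^j-x^*\rangle,\qquad\text{so}\quad |L_j|\le r_0a_j. \tag{3.6}$$

For $j\ge2$, the inequality $H(z^j)\le H(z^{j-1})+\langle y^j,z^j-z^{j-1}\rangle$ and (2.2) yield
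$$L_j\le L_{j-1}+\langle\eta^j,(I-G)\eta^{j-1}\rangle-\|\xi^j\|^2.$$
Sum over $j>m$, using (2.3) and $L_j\to0$, and add $\sum_{j>m}\|\eta^j\|_B^2$. The result is

$$\Sigma_{m+1}\le L_m+\tfrac12\|\eta^m\|_B^2+2\Theta_{m+1}. \tag{3.7}$$

This and (3.6) prove (3.4).

For $m\le j\le k$, (3.7) gives $L_j\ge(k-j)a_k^2-2\Theta_m$. The upper bound in (3.6) gives $2L_j\le\|x^{j-1}-x^*\|^2-\|x^j-x^*\|^2$. Summing over these $j$ proves (3.5). □

**Lemma 3.3.** *Suppose that $\Sigma_m\le Xa_m+Ya_m^2$ for all $m\ge1$, where $X>0$ and $Y\ge0$. Then, for $k\ge2$,*
$$a_k\le\max\Big\{\frac{6X}k,\ \Big(\frac{2\Sigma_1}k\Big)^{1/2}e^{-k/(24Y)}\Big\}.$$
*The second entry is omitted if $Y=0$.*

*Proof.* Assume $a_k>0$ and let $h=\lfloor k/2\rfloor$. For each $m\le h$, either $\Sigma_m\le2Xa_m$ or $\Sigma_m\le2Ya_m^2$. Since $\Sigma_{m+1}=\Sigma_m-a_m^2$, these cases imply, respectively,
$$\Sigma_{m+1}^{-1}\ge\Sigma_m^{-1}+(4X^2)^{-1},\qquad \Sigma_{m+1}\le e^{-1/(2Y)}\Sigma_m.$$
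One case occurs at least $h/2$ times. Hence
$$(k-h)a_k^2\le\Sigma_{h+1}\le\max\{8X^2/h,\ \Sigma_1e^{-h/(4Y)}\}.$$
Now use $h\ge k/3$, $k-h\ge k/2$ and $h(k-h)\ge2k^2/9$. □

Weighted projections are bounded independently of the weights [21, 22]. We need the following explicit form for networks; compare [23]. A vector indexed by the rows of $\nabla$ is regarded as a flow on the pixel graph.

**Lemma 3.4.** *Let $W=\ker\nabla^T$ and let $S\succeq0$ be diagonal. Every $v$ has a decomposition $v=\hat v+w$ with $\hat v\in W$, $Sw\perp W$ and $\|w\|\le\frac N2\|\nabla^Tv\|$.*

*Proof.* An acyclic flow $w$ is a nonnegative combination of unit flows along simple paths from sources to sinks. The total weight is $\frac12\sum_p|(\nabla^Tw)_p|$, and each path has fewer than $N$ edges. Thus

$$\|w\|_\infty\le\tfrac12\sqrt N\,\|\nabla^Tw\|,\qquad \|w\|\le\tfrac12N\|\nabla^Tw\|. \tag{3.8}$$

If $S\succ0$, let $w$ minimize $\langle w,Sw\rangle$ over $v+W$. Then $Sw=\nabla\varphi$ for some $\varphi$. The flow $w$ runs toward larger values of $\varphi$, so it is acyclic and (3.8) applies. For singular $S$, use $S+\varepsilon I$ and pass to a convergent subsequence as $\varepsilon\downarrow0$. □

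## 4. Convergence analysis

### 4.1. A rate that is uniform in the projection matrix and the data

**Theorem 4.1.** *Apply Algorithm 2.1 to (1.1) under (1.2). Set*
$$R=r_0+\sqrt{n/\beta_1},\qquad T=100\Big[1+\frac\lambda{\beta_2}+\frac{N^2}{2\alpha\beta_1}\Big(\frac1\delta+\alpha\lambda\|P\|^2\Big)\Big],$$
*and $\Gamma=\max\{200N\|\nabla\|,\sqrt{T/\delta}\}$. Then $f^k$ converges to a minimizer, and for every $k\ge2$,*

$$a_k\le\max\Big\{\frac{200N\|\nabla\|R}{k},\ \frac{2r_0}{\sqrt{\delta k}}\,e^{-k/T}\Big\}\le\frac{\Gamma R}k, \tag{4.1}$$

$$\Phi(f^k)-\Phi^*\le2Ra_k+\frac\lambda{2\beta_2}a_k^2\le\Big(2\Gamma+\frac\lambda{\beta_2\delta}\Big)\frac{R^2}k. \tag{4.2}$$

For given $R$, the matrix $P$ and the parameter $\lambda$ affect only the exponentially decaying entry of the maximum.

*Proof.* Convergence is contained in Lemma 3.1. Fix $k\ge2$, omit this index, and let $S$ be the TV part of $S_k$. By (3.2),
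$$\ell\ge\langle\eta_D,S\eta_D\rangle+\Lambda^{-1}\|\eta_A\|^2+\delta\|K^T\eta\|^2.$$
Since $D^T\eta_D=K^T\eta-A^T\eta_A$, the Cauchy–Schwarz inequality gives

$$\|\eta_A\|^2\le\Lambda\ell,\qquad \|D^T\eta_D\|^2\le(\delta^{-1}+\alpha\lambda\|P\|^2)\,\ell. \tag{4.3}$$

Decompose $\eta_D=\hat\eta+w$ and $y_D=\hat y+w'$ by Lemma 3.4. Every group of $y_D$ has norm at most $\mu$. Therefore $\|y_D\|\le R$ and
$$\|\hat y\|\le\chi R,\qquad \chi:=1+\tfrac12N\|\nabla\|.$$

Let $V$ be the compression of $S$ to $W$, a positive semidefinite operator on $W$. For $\tau>0$, let $E$ be the orthogonal projector onto the span of the eigenvectors of $V$ with eigenvalues at most $\tau$. By (2.7), $\eta_D+Sy_D\perp W$. Since also $Sw'\perp W$, we have
$$E\eta_D=-EV\hat y,\qquad\text{so}\quad \|E\eta_D\|\le\tau\chi R.$$
On the other hand, $\langle\hat\eta,Sw\rangle=0$ implies
$$\tau\|(I-E)\hat\eta\|^2\le\langle\hat\eta,S\hat\eta\rangle\le\langle\eta_D,S\eta_D\rangle\le\ell.$$
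Consequently $\|\eta_D\|^2\le\tau^2\chi^2R^2+2\ell/\tau+2\|w\|^2$. Bound $\|w\|$ by Lemma 3.4 and (4.3). With $U=T/100-1$, we arrive at

$$\|\eta^k\|^2\le\tau^2\chi^2R^2+\frac{2\ell_k}\tau+U\ell_k\qquad\text{for every }\tau>0. \tag{4.4}$$

The choice $\tau=a_{k-1}/(2\chi R)$ gives
$$\|\eta^k\|^2\le\tfrac14a_{k-1}^2+8\chi R(a_{k-1}-a_k)+U\ell_k.$$
This also holds if $a_{k-1}=0$, because then $\eta^k=0$. Summing over $k>m$ yields
$$\Theta_{m+1}\le\tfrac14\Sigma_m+8\chi Ra_m+Ua_m^2.$$
Insert this in (3.4). Since $\Sigma_m<\infty$ and $N\|\nabla\|\ge2$,
$$\Sigma_m\le(2+32\chi)Ra_m+4(1+U)a_m^2\le33N\|\nabla\|Ra_m+\frac T{25}a_m^2.$$
Lemma 3.3 and (3.1) give the first inequality in (4.1). The second follows from $\sqrt k\,e^{-k/T}\le\sqrt T/2$.

For the objective, put $e=Kx^k-z^k$, so that $\|e\|\le a_k$. Then
$$\Phi(f^k)-\Phi^*=L_k+\big[H(z^k+e)-H(z^k)-\langle y^k,e\rangle\big].$$
The bracket is at most $2\mu\sqrt n\,\|e_D\|+\frac\Lambda2\|e_A\|^2$. With (3.6), this proves the first inequality in (4.2). The second uses (4.1) and $ka_k^2\le\Sigma_1\le2R^2/\delta$. □

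### 4.2. The asymptotic constant

Fix $\nabla$ with its groups, the parameters $\alpha,\beta_1,\beta_2,\lambda$, a number $r>0$, and $\delta_0$ with $0<\delta_0<1-\frac34\|D\|^2$. Let $\mathcal A_k$ be the supremum of $a_k$ for (1.1) over all $P$, $g$ and initial points such that $\delta\ge\delta_0$ and $r_0\le r$ for some solution pair.

**Theorem 4.2.** *With these quantities fixed, $\limsup_{k\to\infty}k\mathcal A_k\le r$.*

Asymptotically, the iteration thus obeys the classical residual bound of the proximal point method [13].

*Proof.* Below, $C$ depends only on the fixed quantities. We claim that for each $h>1$ there is $\ell(h)>0$, independent of the instance, such that

$$\|\eta^k\|^2\le Ch^{-1/2}\ell_k^{2/3}\qquad\text{if }k\ge2\text{ and }\ell_k\le\ell(h). \tag{4.5}$$

If $\ell=\ell_k=0$, this follows from (4.4). Otherwise put $\tau_j=h^{3^j}\ell^{1/3}$ for $0\le j\le n+1$, and choose $\ell(h)$ so that $\tau_{n+1}\le1$. One of the $n+1$ intervals $(\tau_j,\tau_{j+1}]$ contains none of the $n$ TV weights $\rho_i^k$. Fix that $j$ and let $J$ be the set of TV groups with $\rho_i^k\le\tau_j$.

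Let $\Pi$ be the orthogonal projector onto the vectors of $W$ supported on $J$, and put $e=\eta_D-\Pi\eta_D$. In finite dimension, seminorms with the same kernel are equivalent. As there are finitely many sets $J$, (3.2) and (4.3) give
$$\|e\|^2\le C\Big(\|D^T\eta_D\|^2+\sum_{i\notin J}\|(\eta_D)_i\|^2\Big)\le C\ell/\tau_{j+1}.$$

Let $z_J$ be $z_D^k$ with the groups outside $J$ set to zero. For each TV group,
$$\langle\eta_i^k,z_i^k\rangle=\mu\|z_i^k\|-\langle y_i^{k-1},z_i^k\rangle\ge0.$$
Hence (2.7) yields
$$\|\Pi\eta_D\|^2=-\langle\Pi\eta_D,z_J\rangle\le\langle e,z_J\rangle\le\tau_j\mu\sqrt n\,\|e\|.$$
Adding $\|e\|^2$ and $\|\eta_A\|^2\le\Lambda\ell$, we get
$$\|\eta\|^2\le C\ell/\tau_{j+1}+C\tau_j(\ell/\tau_{j+1})^{1/2}\le Ch^{-1/2}\ell^{2/3}.$$
This proves (4.5).

By Theorem 4.1, $a_k\le C/k$, so $\ell_k\to0$ uniformly. The arithmetic-geometric mean inequality gives $\ell_k^{2/3}\le a_{k-1}^2+2(a_{k-1}-a_k)$. Thus (4.5) implies $\Theta_m\le Ch^{-1/2}/m$ for all large $m$. Since $h$ is arbitrary, $m\Theta_m\to0$ uniformly.

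Apply (3.5) with $m=\lceil\varepsilon k\rceil$, where $0<\varepsilon<1$. It gives $(1-\varepsilon)\limsup k\mathcal A_k\le r$. Now let $\varepsilon\downarrow0$. □

### 4.3. A rate that is uniform in the regularization parameter

**Theorem 4.3.** *For every matrix $K$ with $\|K\|^2<4/3$ there is a constant $C_K$, depending only on $K$, with the following property. For every admissible $H$, every initial pair $(x^0,y^0)$ and every $k\ge2$, iteration (2.1) satisfies*
$$a_k\le\frac{C_K\bar R}k,\qquad |H(z^k)-\Phi^*|\le\frac{5C_K\bar R^2}k,\qquad \bar R:=r_0+\|y^0\|.$$

*Proof.* We may assume $\bar R>0$. By Lemma 3.1, $\|y^k\|\le\|y^0\|+2\sqrt3\,r_0\le4\bar R$.

For a set $J$ of rows, let $F_J$ be the space of vectors in $\ker K^T$ supported on $J$. Write $\Pi_F$ for the orthogonal projector onto $F$. There is $\kappa\ge1$, depending only on $K$, such that for all $w$, all $J$ and all nonempty families $\mathcal J$,

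$$\|w-\Pi_{F_J}w\|^2\le\kappa\big(\delta\|K^Tw\|^2+\|w_{J^c}\|^2\big), \tag{4.6}$$

$$\|\Pi_{\sum_{J\in\mathcal J}F_J}\,w\|\le\kappa\max_{J\in\mathcal J}\|\Pi_{F_J}w\|. \tag{4.7}$$

Indeed, these are finitely many comparisons of seminorms with equal kernels.

For $k\ge2$, let $J_k$ consist of the rows where $S_k$ is at most $a_{k-1}/(64\bar R)$. Put $\Pi_k=\Pi_{F_{J_k}}$ and $e^k=\eta^k-\Pi_k\eta^k$. By (4.6) and (3.2),

$$\|e^k\|^2\le\kappa\big(\ell_k+128\bar R(a_{k-1}-a_k)\big). \tag{4.8}$$

This is trivial if $a_{k-1}=0$. By (2.7),
$$\Pi_k\eta^k=-\Pi_k\bar g-\Pi_kS_ky^k,\qquad \|\Pi_kS_ky^k\|\le a_{k-1}/16.$$
Since $\|\eta^k\|\le2a_{k-1}$, it follows that $\|\Pi_k\bar g\|\le3a_{k-1}$.

We now keep only the part of $\bar g$ seen by later iterations. Let $\mathcal F_k=\sum_{j\ge k}F_{J_j}$ and $\bar g^k=\Pi_{\mathcal F_k}\bar g$. Then $\Pi_k\bar g^k=\Pi_k\bar g$, and (4.7) gives $\|\bar g^k\|\le3\kappa a_{k-1}$. Therefore

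$$\begin{aligned}\|\eta^k\|^2&=\|e^k\|^2-\langle\bar g^k,\eta^k-e^k\rangle-\langle\Pi_kS_ky^k,\eta^k\rangle\\&\le-\langle\bar g^k,\eta^k\rangle+\tfrac14a_{k-1}^2+19\kappa^2\|e^k\|^2.\end{aligned} \tag{4.9}$$

The spaces $\mathcal F_k$ decrease, so the number of changes of $\bar g^k$ is at most the number of rows of $K$. On a finite interval of indices $k>m$ where $\bar g^k$ is constant, the sum of $\langle\bar g^k,y^k-y^{k-1}\rangle$ telescopes. Its absolute value is at most $24\kappa\bar Ra_m$.

Sum (4.9) over $k>m$, and use (4.8) and $a_m\le\sqrt{2/\delta}\,\bar R$. We obtain
$$\Theta_{m+1}\le\tfrac14\Sigma_m+C\bar Ra_m,$$
where $C$ depends only on $K$. By (3.4), $\Sigma_m\le C'\bar Ra_m$ with another such constant. Lemma 3.3 with $Y=0$ proves the first assertion. The second follows from $|H(z^k)-\Phi^*|\le|L_k|+\|y^k\|a_k\le5\bar Ra_k$. □

**Remark 4.4.** Consider (1.1) with zero initial values and $g=Pf^\dagger$ for some $f^\dagger$. Such an $f^\dagger$ always exists if $P$ has full row rank. Then $\bar R$ is itself bounded independently of $\lambda$. Indeed, comparing $\Phi^*$ with $\Phi(f^\dagger)$ and $\Phi(0)$ bounds $Kx^*$, and we may take $x^*\perp\ker K$. Moreover, $y_D^*$ is bounded, $y_A^*\in\operatorname{range}A$, and $A^Ty_A^*=-D^Ty_D^*$. Thus $\sup_{\lambda>0}a_k=O(1/k)$.

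**Remark 4.5.** Theorem 4.3 also covers the shortened scheme of Remark 2.2, when $\|K\|\le1$ and the initial values are zero. Append the rows $Q=(I-K^TK)^{1/2}$ to $K$, obtaining an isometry $\tilde K$. Add $\frac12\|z_Q\|^2$ to $H$.

In (2.1) for this problem, induction gives $u_Q^k=z_Q^{k+1}=Qx^k$. Also $\tilde K^T\tilde u^k=\tilde K^T(I-\tilde K\tilde K^T)\tilde y^k=0$. Hence
$$x^{k+1}=x^k-K^T(Kx^k-z^{k+1}),$$
which is the shortened scheme. That scheme therefore converges, with residual $O(1/k)$, to a minimizer of
$$\Phi(f)+\tfrac12\big\langle f,(\alpha^{-1}I-\beta_1\nabla^T\nabla-\beta_2P^TP)f\big\rangle.$$

## 5. Worst-case examples

In this section we use isotropic TV on a $\nu\times\nu$ image, with $N=\nu^2$. The matrices $P$ and the initial multipliers are constructed for the purpose. We do not claim that they arise from a scanner.

### 5.1. Dependence on the image size and the regularization parameter

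For the parameters below, Theorem 4.1 gives $\Gamma=O(N\sqrt\lambda)$ and $T=O(N^2\lambda)$. The next result shows that both orders are optimal. For $1\le\lambda\le N^2$, it shows the same for the final constant in (4.2). All constants in this subsection, including those in $O(\cdot)$ and $\asymp$, are absolute.

**Theorem 5.1.** *Let $\alpha=\beta_2=1$ and $\beta_1=1/16$. For every sufficiently large $\nu$ and every $\lambda\ge1$, there are $P$ with $\|K\|\le1$, data $g$, an initial pair and an index $k\asymp N^2\lambda$ such that*
$$a_k\ge\frac{cN\sqrt\lambda\,R}k,\qquad \Phi(f^k)-\Phi^*\ge\frac{cN\sqrt\lambda\,R^2}k,$$
*where $c>0$.*

*Proof.* Here $x=f$, $D=\nabla/4$, $A=P$ and $\mu=4$. We construct a slow oscillation in a winding corridor bounded by large jumps.

*Step 1. The corridor.* Consider the path that runs through columns $1,\dots,\nu-1$ of the rows $1,4,7,\dots$ with index less than $\nu$. Successive rows are joined alternately in column $\nu-1$ and in column $1$. Let $\Omega$ consist of its pixels and their right and lower neighbours. Let $f^\circ$ vanish on $\Omega$ and take distinct nonzero values elsewhere.

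Put $J=\{i:(\nabla f^\circ)_i=0\}$, and let $D_J$ be $D$ with the other groups set to zero. The graph of $D_J$ contains the path, and its edges lie in $\Omega$. The separating rows $3,6,\dots$ meet $\Omega$ only at alternate ends. Hence the component $\mathcal C$ containing the path has diameter at least $cN$.

Let $e_0$ be the normalized indicator of $\mathcal C$. Let $\sigma^2$ be the smallest positive eigenvalue of $D_J^TD_J$ on $\mathcal C$, with unit eigenvector $e_1$. As a test function, take the graph distance from an endpoint of a diameter, minus its mean on $\mathcal C$. Its squared norm is at least $cN^3$, and its differences along edges are at most $1$. Thus $\sigma=O(1/N)$.

The unit vector $\psi=D_Je_1/\sigma$ is an acyclic flow with $D^T\psi=\sigma e_1$. From (3.8) we get

$$\sigma\asymp N^{-1},\qquad \max_i\|\psi_i\|=O(N^{-1/2}),\qquad \|\psi\|_1\ge\frac1{\max_i\|\psi_i\|}\ge c\sqrt N. \tag{5.1}$$

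*Step 2. A slow linear mode.* Set
$$\varepsilon=\frac1{4\sqrt\lambda},\qquad \gamma=\Big(\frac14-\sigma^2-\varepsilon^2\Big)^{1/2},\qquad p=\varepsilon e_0+\gamma e_1,\qquad \theta=\frac\sigma{2\sqrt\lambda}.$$
For large $\nu$, $\gamma\asymp1$. Stack $D_J$ and $p^T$, and use coordinates $x=x_0e_0+x_1e_1$ and $y=(y_1\psi,y_2)$. The stacked matrix and its transpose act on these coordinates as
$$K_0=\begin{pmatrix}0&\sigma\\\varepsilon&\gamma\end{pmatrix}\quad\text{and}\quad K_0^T.$$

Consider the first two equations of (2.2) with $K_0$ in place of $K$ and with $z^j=(0,y_2^j/\lambda)$. For small $w\ne0$, they have the complex solution $(1+w)^j(x,y)$ if
$$x=-\frac{1+w}wK_0^Ty,\qquad \big(K_0K_0^T+\operatorname{diag}(\omega,\omega+\omega')\big)y=0,$$
where
$$\omega=\frac{w^2}{1+2w},\qquad \omega'=\frac{w(1+w)}{\lambda(1+2w)}.$$
For $|w|\le2\theta$, the determinant of this system is
$$\omega^2+\frac\omega4+\frac{\theta^2}4+\omega'(\omega+\sigma^2)=\frac{w^2+\theta^2}4+O(\theta^3).$$
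Apply Rouché's theorem on the circle $|w-\mathrm i\theta|=C\theta^2$, with $C$ large. For large $\nu$, it gives a root $w=\mathrm i\theta+O(\theta^2)$.

Normalize the null vector by $y_1=1$. Then
$$y_2=-\frac{\omega+\sigma^2}{\sigma\gamma}=O(\sigma),\qquad x_0=-\frac{1+w}w\varepsilon y_2=O(1),\qquad x_1=\frac{(1+w)\omega}{w\sigma}.$$
In particular, $\sigma|x_1|\asymp\theta$ and $\|(x,y)\|=O(1)$.

Take $k=\lceil\theta^{-2}\rceil\asymp N^2\lambda$. Then $|1+w|^j\asymp1$ for $0\le j\le k$. Multiply the solution by a complex number of modulus $c_1\sqrt N$ that makes $x_1^k$ real, and take real parts. If $c_1$ is a small absolute constant, (5.1) shows that the resulting real solution satisfies

$$\|(x^0,y^0)\|=O(\sqrt N),\qquad \max_{i,\ j\le k}\|y_1^j\psi_i\|\le1,\qquad \sigma|x_1^k|\ge c\theta\sqrt N. \tag{5.2}$$

*Step 3. Embedding in (1.1).* Let $y_i^\circ=0$ for $i\in J$, and $y_i^\circ=4(\nabla f^\circ)_i/\|(\nabla f^\circ)_i\|$ otherwise. For a large number $t$, let $P$ have the two rows $p^T$ and $t^{-1}(D^Ty^\circ)^T$. Put
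$$x^*=tf^\circ,\qquad y^*=(y^\circ,0,-t),\qquad g=Px^*+(0,t/\lambda).$$
Then $(x^*,y^*)$ is a solution pair, and $\|K\|^2\le\frac12+\frac14+t^{-2}\|D^Ty^\circ\|^2\le1$. Start at this pair plus the initial value from Step 2, with last dual entry unperturbed. Then $R\asymp\sqrt N$.

Let $(\tilde x^j,\tilde y^j)$ be the actual iterate minus the solution pair, and put $v^j=\tilde y^j+K(\tilde x^j-K^T\tilde y^j)$. By (2.1), $\tilde y_A^{j+1}=\frac\lambda{1+\lambda}v_A^j$. For a TV group, $y_i^{j+1}$ is the projection of $y_i^\circ+t(Df^\circ)_i+v_i^j$ onto the ball of radius $4$.

Let $t\to\infty$ and argue by induction on $j\le k$. For $i\notin J$, the projection tends to $y_i^\circ$. The last entry of $\tilde y^j$ tends to zero, because the second row of $P$ does. For $i\in J$, the projection is eventually inactive, by (5.2). Thus the errors converge to the solution from Step 2.

For large $t$, the groups of $z^k$ in $J$ vanish, while $D_Jx^k\to\sigma x_1^k\psi$. By (2.5) and (5.2), $a_k\ge c\theta\sqrt N$. Furthermore,
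$$\Phi(f^k)-\Phi^*=H(Kx^k)-H(Kx^*)-\langle y^*,K(x^k-x^*)\rangle\ge4\|D_Jx^k\|_1\ge c\theta N,$$
because each block contributes a nonnegative amount to the middle expression. Since $\theta\asymp N\sqrt\lambda/k$ and $R\asymp\sqrt N$, both assertions follow. □

### 5.2. Exactness of the asymptotic constant

**Theorem 5.2.** *In the setting of Theorem 4.2, take isotropic TV on a $\nu\times\nu$ image with $\nu\ge3$. Then $\lim_{k\to\infty}k\mathcal A_k=r$.*

*Proof.* Only the lower bound remains. We use images with identical rows, and dual vectors with identical rows supported on horizontal edges. Each is described by one row.

Let $y^\circ=(\mu,\mu,0,\dots,0)$ and $\bar x=(0,0,3r,\dots,3r)$. For small $s\ge0$, obtain the image $v$ from $(-s,1,0,\dots,0)$ by subtracting the mean and normalizing to $\|v\|=1$. Then $v=D^Tp$, where
$$p_j=-(\alpha\beta_1)^{-1/2}(v_1+\dots+v_j),\qquad p_1>0>p_2.$$

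The number $\varepsilon=\langle y^\circ,Dv\rangle$ is continuous in $s$. It vanishes at $s=0$ and is positive for $s>0$. Fix $0<r'<r$. For large $k$ we can therefore choose $s$ so that $\varepsilon=r'/k$.

Put $q=y^\circ-\varepsilon p$ and take the single row $A=\gamma(D^Tq)^T$. Here $\gamma>0$ is independent of $k$ and so small that $\delta\ge\delta_0$. Then $Av=0$. Choose $g$ so that $\Lambda(A\bar x-\sqrt{\beta_2}\,g)=-1/\gamma$. For $0\le j\le k$, define
$$x^j=\bar x+(k-j)\varepsilon v,\qquad y^j=(y^\circ,-1/\gamma),\qquad z^j=Kx^j.$$
The first two horizontal differences of $x^j$ are nonnegative, and all other differences vanish. Thus $y^j\in\partial H(z^j)$. Also $K^Ty^j=\varepsilon v$. Hence (2.2) holds, and $a_k=\varepsilon=r'/k$.

Let $\vartheta=\mu/q_2=1-O(\varepsilon)$. For small $\varepsilon$, all entries of $\vartheta q$ have modulus at most $\mu$, and the second equals $\mu$. It follows that
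$$y^*=\vartheta\,(q,-1/\gamma),\qquad x^*=\Big(1+\frac{1-\vartheta}{\gamma\Lambda A\bar x}\Big)\bar x$$
is a solution pair. The number $A\bar x$ is positive and bounded away from zero. Therefore $r_0=r'+O(\varepsilon)\le r$ for large $k$. This gives $\liminf k\mathcal A_k\ge r'$, and we let $r'\uparrow r$. □

## 6. Conclusions

With its multiplier terms retained, the LSB iteration has last-iterate residual and objective error $O(1/k)$ for isotropic TV reconstruction, for all data and throughout the range (1.2). For fixed parameters, a fixed step-size margin and $\lambda\ge1$, the residual constant has order $N\sqrt\lambda$, and this order is attained. On a fixed square grid of side at least 3 with fixed $\lambda$, the worst residual is asymptotic to $r/k$. For a fixed projection matrix, the residual constant can be taken independent of $\lambda$.

Some questions remain open. The constant $C_K$ in Theorem 4.3 is not explicit. We have not determined the worst-case constant between $k\asymp N^2\lambda$ and the asymptotic regime. Our rates concern residuals and objective values, and none is claimed for the distance of $f^k$ to its limit.

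## References

[1] K. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[2] S. Banert, M. Upadhyaya, and P. Giselsson. The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998, 2023.

[3] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 40:120–145, 2011.

[4] P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud. Deterministic edge-preserving regularization in computed imaging. *IEEE Trans. Image Process.*, 6:298–311, 1997.

[5] C. Chen and G. Xu. The linearized split Bregman iterative algorithm and its convergence analysis for robust tomographic image reconstruction. Preprint.

[6] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

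[7] S. Dai and M. Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482, 2026.

[8] D. Davis. Convergence rate analysis of primal-dual splitting schemes. *SIAM J. Optim.*, 25:1912–1943, 2015.

[9] D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, 115–163. Springer, 2016.

[10] D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions. *Math. Oper. Res.*, 42:783–805, 2017.

[11] L. Ding, H. Lu, and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

[12] T. Goldstein and S. Osher. The split Bregman method for L1-regularized problems. *SIAM J. Imaging Sci.*, 2:323–343, 2009.

[13] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 29:403–419, 1991.

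[14] B. He, F. Ma, and X. Yuan. Optimally linearizing the alternating direction method of multipliers for convex programming. *Comput. Optim. Appl.*, 75:361–388, 2020.

[15] B. He and X. Yuan. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numer. Math.*, 130:567–577, 2015.

[16] H. Li and Z. Lin. Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis. *J. Sci. Comput.*, 79:671–699, 2019.

[17] Z. Li and M. Yan. New convergence analysis of a primal-dual algorithm with large stepsizes. *Adv. Comput. Math.*, 47:9, 2021.

[18] J. Liang, J. Fadili, and G. Peyré. Local linear convergence analysis of primal-dual splitting methods. *Optimization*, 67:821–853, 2018.

[19] K. Liu and J. Hu. Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305, 2026.

[20] E. Sidky, J. Jørgensen, and X. Pan. Convex optimization problem prototyping for image reconstruction in computed tomography with the Chambolle–Pock algorithm. *Phys. Med. Biol.*, 57:3065, 2012.

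[21] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112:189–193, 1989.

[22] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38:1006–1018, 1990.

[23] S. Vavasis. Stable numerical algorithms for equilibrium systems. *SIAM J. Matrix Anal. Appl.*, 15:1108–1131, 1994.

[24] X. Zhang, M. Burger, and S. Osher. A unified primal-dual algorithm framework based on Bregman iteration. *J. Sci. Comput.*, 46:20–46, 2011.
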